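# Combining Multicalibrated Moments for Uncertainty Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Jung, Lee, Pai, Roth and Vohra predicts the mean of a label and its central moments of orders $2,\dots,k$. Each moment is calibrated together with the mean, but separately from the other moments. We ask whether these predictions can be used together, as the moments of one distribution can.

We characterize all valid rules that turn them into prediction sets without relying on a known label range. No valid symmetric interval is narrower than the best single-moment Chebyshev interval, at even one vector of predictions. Odd moments are of no use. The best single-moment interval becomes valid when widened by $\sqrt2$, and no smaller universal constant works. If coverage must hold conditional on the reported interval, a rule can use only one moment.

For labels in $[0,1]$, we construct a forecaster that is exactly calibrated in *all* moments and whose own 99% interval covers less than 1% of labels. Finally, we show that $n$ arbitrary blocks of calibrated statistics can exclude an outcome only if a single block can, up to a factor in the error probability whose worst-case value is $\Theta(2^n)$.

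## 1 Introduction

Moments are most informative when read together. Suppose a residual $z=y-\mathbb E[y]$ has moments $v_a=\mathbb E[z^a]$. Each even moment gives a prediction interval of radius $(v_a/\delta)^{1/a}$ with coverage $1-\delta$, by Markov's inequality. Several moments give the expectation of every polynomial they span, and so can give much shorter intervals. For bounded labels, the full sequence determines the distribution.

The moments of an individual's label cannot be learned without assumptions. Building on the multicalibration of Hébert-Johnson et al. (2018), Jung et al. (2021) supply a substitute: a mean predictor $\bar\mu$ and moment predictors $\bar m_2,\dots,\bar m_k$ such that every pair $(\bar\mu,\bar m_a)$ is *mean-conditioned moment multicalibrated*. Among members of a group who share a predicted mean and a predicted $a$-th moment, both predictions are correct. Their algorithm never conditions on two higher moments at once, and its cost is polynomial in $k$.

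Consider a patient whose response to a treatment has predicted variance $1$ and predicted fourth central moment $1.01$. If these were her true moments, $z^2$ would have mean $1$ and variance $0.01$, and she could be 99% sure that $|z|\le1.42$. The fourth moment alone gives a radius of about $3.17$. But her variance was checked against one set of patients and her fourth moment against another. May she combine them? May she at least use whichever gives her the shorter interval?

Jung et al. show that one predicted moment can replace a true moment in Markov's inequality. They also formulate the choice among single-moment intervals as a set-cover problem, and leave the best use of several moments open. We ask the question that precedes that choice: **which prediction sets do the calibration guarantees justify at all?** Our main contribution is a characterization of these sets. It shows that the patient's interval cannot have radius below $3.16$.

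### 1.1 Overview of Our Approach and Results

#### 1.1.1 An Impediment to Combining Moments

One might hope that calibrating enough moments amounts to calibrating a distribution. Section 3 shows that this fails even with all moments, no calibration error and bounded labels. We let a forecast travel around a closed loop, always moving toward the true label distribution. Any one statistic of the forecast crosses each level as often upward as downward, so its errors cancel. Yet the label can lie far in the forecast's tail almost all the time.

#### 1.1.2 The Valid Prediction Intervals

A *rule* maps a vector $v=(v_2,\dots,v_k)$ of predicted moments to a set of residuals. It is *valid* if it has coverage $1-\delta$ whenever each moment is calibrated. The best single-moment radius is

$$r_\delta(v)=\min_{a\text{ even},\ 2\le a\le k}(v_a/\delta)^{1/a}.$$

By duality, every valid rule has a proof of validity that is a polynomial in $z$. Our key observation is that the coefficient of $z^a$, for $a\ge2$, may depend only on $v_a$. Sending the higher predictions to infinity then forces the even coefficients to be nonnegative and the odd ones to vanish. This excludes cancellations such as the one in $(z^2-1)^2$, which our patient needed.

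Section 4 derives the following, for rules that do not use a known bound on the labels.

1. Every valid rule contains a valid rule that ignores the odd moments (Theorem 4.1).
2. At every $v$, every valid symmetric set contains $(-r_\delta(v),r_\delta(v))$. Allowing asymmetric sets reduces this radius by a factor no smaller than $\sqrt{1-\delta}$ (Theorem 4.2).
3. The radius $\sqrt2\,r_\delta$ is valid, and $\sqrt2$ is the smallest constant that works for all $k$ and $\delta$ (Theorem 4.3).
4. A rule with bounded sets and coverage conditional on its own output depends on a single moment, fixed in advance (Theorem 4.4).

The lower bounds hold even if every predicted vector is promised to be the moment vector of an actual distribution. For example, take standard Gaussian moments and $\delta=0.05$. Under joint calibration the radius can tend to $1.96$ as $k$ grows. Under separate calibration it is at least $2.56$ for every $k$, and the sixth moment alone gives $2.59$.

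#### 1.1.3 Calibrating Moments in Blocks

Section 5 asks what more calibration would buy. If adjacent even moments are calibrated in pairs, the radius $r_\delta$ is valid with no widening, even conditional on its value (Theorem 5.1). For arbitrary blocks of statistics on any label space, including $[0,1]$, we determine the valid sets up to a factor in $\delta$ (Theorem 5.2). It follows that calibrating moments $j+1$ at a time is strictly stronger than calibrating them $j$ at a time, for every $j$.

Section 6 applies the $\sqrt2$ rule to the approximate predictors of Jung et al. Its width is within $\sqrt2$ of their optimal set cover at every point. Their greedy guarantee is a factor of order $k\log|\mathcal X|$ in expectation, where $\mathcal X$ is the feature space.

### 1.2 Additional Related Work

Gupta et al. (2022) obtain moment multicalibration online. They, and Jung et al. (2023), also obtain tight intervals by calibrating coverage directly, at a level chosen before training. Noarov and Roth (2023) relate multicalibration to elicitability, and Lu et al. (2026) study the sample complexity of calibrating several statistics jointly. These papers concern how to obtain a guarantee, whereas we study what follows from one.

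Closest in outlook are Kiyani et al. (2025), who use duality to find minimax decisions under partial calibration. Their policy depends on the distribution of forecasts, while our rules must work for all such distributions. Our duality lemma is a version of a standard argument; see Bertsimas and Popescu (2005) for moment bounds, and Clerico (2024) and Larsson et al. (2025) for hypotheses given by constraints. The new step is finding the form of the dual solutions.

Theorem 4.1 resembles the fact that weighted averaging is the only admissible way to merge e-values (Vovk and Wang, 2021; Wang, 2025). That fact concerns increasing functions of arbitrarily dependent e-values. Our rules see the predictions themselves, need not be monotone, and may exploit the inequalities between moments. Ranjan and Gneiting (2010) show that linearly pooling forecasts of one event destroys calibration. Hegazy et al. (2025) study the loss of coverage from selecting among conformal sets.

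Gneiting and Resin (2023) and Resin et al. (2026) compare notions of calibration for distributional forecasts. The latter show that calibration at every threshold need not give calibrated quantiles. The former prove the two notions equivalent for countably many forecasts whose distribution functions are continuous and strictly increasing on a common support. Theorem 3.1 shows that countability cannot be dropped. Cristi et al. (2026) separate the quantiles of unbounded distributions that share all their moments. That ambiguity does not arise for bounded labels.

## 2 Preliminaries

Let $(x,y)$ be a random example, let $\mathcal G$ be a collection of subsets of $\mathcal X$, and write $z=y-\bar\mu(x)$. Without approximation error, the guarantee of Jung et al. says that for every $G\in\mathcal G$ and $2\le a\le k$,

$$\mathbb E[z\mid x\in G,\bar\mu(x),\bar m_a(x)]=0,\qquad \mathbb E[z^a\mid x\in G,\bar\mu(x),\bar m_a(x)]=\bar m_a(x).$$

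Fixing a group and a predicted mean leaves a joint distribution of $z$ and the *forecast* $v=(\bar m_2(x),\dots,\bar m_k(x))$. We work with this distribution, so our coverage guarantees hold for every group and every predicted mean.

**Definition 2.1 (Calibration).** A *population* is a finitely supported distribution of pairs $(v,z)$. For $S\subseteq\{2,\dots,k\}$, it is *$S$-calibrated* if $\mathbb E[z\mid v_S]=0$ and $\mathbb E[z^a\mid v_S]=v_a$ for all $a\in S$. It is *$j$-wise calibrated* if this holds whenever $|S|\le j$. It is *separately calibrated* if it is $1$-wise calibrated.

Set $v_0=1$ and $v_1=0$. Call $v$ *coherent* if the matrix $(v_{i+j})_{0\le i,j\le\lfloor k/2\rfloor}$ is positive definite, and let $\mathcal M$ be the set of coherent vectors. It contains the central moments of every distribution with infinite support and $k$ finite moments. Let $A$ be the set of even orders in $\{2,\dots,k\}$. For $s>0$, write $s\circ v=(s^av_a)_a$.

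**Observation 2.1.**

1. For every $v\in\mathcal M$ and $z\in\mathbb R$, some finitely supported mean-zero distribution has moments $v$ and an atom at $z$.
2. Coherent vectors can be built one coordinate at a time. An odd coordinate is arbitrary. An even coordinate need only exceed a threshold determined by the earlier coordinates.
3. If $v\in\mathcal M$, then $s\circ v\in\mathcal M$. For even orders, $v_a\ge v_2^{a/2}$ and $v_{a+2}^2\le v_av_{a+4}$.

For the first item, recall that a sequence $(v_0,\dots,v_k)$ whose matrix above is positive definite has a finitely supported representing measure (Curto and Fialkow, 1991). Apply this to $(v_a-\varepsilon z^a)_{a=0}^k$ for small $\varepsilon>0$, and add mass $\varepsilon$ at $z$. The second item is Sylvester's criterion. The third follows by scaling and Hölder's inequality.

**Definition 2.2 (Validity).** A *rule* assigns a set $C(v)\subseteq\mathbb R$ to each $v\in\mathcal M$. It is *symmetric* if $C(v)=-C(v)$ for all $v$. It is *$\delta$-valid* if $\Pr[z\notin C(v)]\le\delta$ in every separately calibrated population with coherent forecasts. It is *conditionally $\delta$-valid* if $\Pr[z\notin C(v)\mid C(v)]\le\delta$ in every such population.

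The set reported for $y$ is $\bar\mu(x)+C(v)$. Throughout, $0<\delta<1/2$.

**Remark 2.1.** Exactness, coherence and finite support only strengthen our lower bounds. Each separately calibrated population is an instance of the model of Jung et al., with $x=v$, a constant mean predictor and $\mathcal G=\{\mathcal X\}$. All level sets of a moment predictor have the same mean, so calibration remains exact under any bucketing.

**Remark 2.2.** Definition 2.2 allows real labels. Call a rule *unit-free* if $C(s\circ v)=sC(v)$, as is true of Chebyshev intervals. Any population can be shrunk until $|z|\le1/2$. So a unit-free rule is valid, or conditionally valid, for real labels exactly when it is so for labels in $[0,1]$.

## 3 Calibrating Every Moment Does Not Give Coverage

In this section a forecast is a whole distribution $F$, and $F(f)$ denotes $\int f\,dF$.

**Theorem 3.1.** *Fix $\delta$, $\eta>0$ and $L\ge1$. There are a distribution of examples with $y\in[0,1]$, and forecasts $F_x$, such that:*

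1. *Each $F_x$ has a positive density on $(0,1)$. Both $F_x$ and the law of $y$ given $x$ are symmetric about $1/2$.*
2. *For every bounded measurable $f$, we have $\mathbb E[f(y)\mid F_x(f)]=F_x(f)$.*
3. *The central $1-\delta$ interval of $F_x$, widened by the factor $L$, contains $y$ with probability at most $\eta$.*

*In particular, the mean and moments of $F_x$ are exactly mean-conditioned moment calibrated at every order.*

The forecast is an exponential moving average, like the tracking forecasts of Mannor et al. (2007).

*Proof.* Let the feature be a time $t$, uniform on $(0,T]$. Put $w_t=\frac12e^{c(t-T)}$, and let the label distribution $P_t$ be uniform on $[\frac12-w_t,\frac12+w_t]$. Extend $P_t$ to all real $t$ with period $T$, and define

$$F_t=\int_0^\infty e^{-s}P_{t-s}\,ds.$$

Item 1 is immediate.

For item 2, the function $u(t)=F_t(f)$ is Lipschitz and periodic, with $u'(t)=P_t(f)-u(t)$ almost everywhere. For any continuous $\psi$ with antiderivative $\Psi$,

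$$\mathbb E\big[\psi(u(t))\,(f(y)-u(t))\big]=\frac1T\int_0^T\psi(u)u'\,dt=\frac{\Psi(u(T))-\Psi(u(0))}{T}=0.$$

For item 3, let $\tau=\delta/2$ and $t\in[\ln(2/\delta),T]$. The components of $F_t$ with $s\in[\tau,t)$ have total weight $e^{-\tau}-e^{-t}\ge1-\delta$. They are supported within $e^{-c\tau}w_t$ of $1/2$. The widened interval therefore has $P_t$-probability at most $Le^{-c\tau}$. Its overall coverage is at most $\ln(2/\delta)/T+Le^{-c\tau}$, which is below $\eta$ for large $T$ and $c$. ∎

## 4 Characterizing Valid Prediction Sets

### 4.1 Certificates

Under separate calibration, every function of the form

$$p(v,z)=\sum_{a=2}^k\Big(h_a(v_a)(z^a-v_a)+g_a(v_a)\,z\Big)\tag{1}$$

has mean zero. We call such a function a *certificate*. Certificates account for every consequence of separate calibration, as the next lemma shows. Its proof is in Appendix A.

**Lemma 4.1.** *A function $\ell:\mathcal M\times\mathbb R\to\mathbb R$ has $\mathbb E[\ell]\le0$ in every separately calibrated population with coherent forecasts if and only if $\ell\le p$ for some certificate $p$.*

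Statements about coverage involve functions $\ell$ that are bounded below. Our key lemma shows that this leaves few certificates.

**Lemma 4.2.** *If a certificate satisfies $p\ge-c$ on $\mathcal M\times\mathbb R$, then*

$$p(v,z)=\sum_{a\in A}\kappa_a(v_a)\Big(\frac{z^a}{v_a}-1\Big)+g(v)\,z,$$

*where $\kappa_a\ge0$ and $\sum_{a\in A}\kappa_a(v_a)\le c$ on $\mathcal M$. Moreover, $g$ is a sum of functions of single even coordinates.*

*Proof.* In (1), put $\kappa_a(t)=t\,h_a(t)$ and $g(v)=\sum_ag_a(v_a)$. We show by downward induction on $a$ that, throughout $\mathcal M$, the value $h_a(v_a)$ is zero for odd $a$ and nonnegative for even $a$.

Assume this for all orders above $a$, and fix $v\in\mathcal M$. By Observation 2.1 there are $v^{(i)}\in\mathcal M$ that agree with $v$ through order $a$ and whose higher even coordinates tend to infinity. Let

$$q(z)=c+\sum_{b=2}^ah_b(v_b)(z^b-v_b).$$

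For all $i$ and $z$,

$$0\le q(z)+\sum_{b\in A,\ b>a}\kappa_b\big(v^{(i)}_b\big)\Big(\frac{z^b}{v^{(i)}_b}-1\Big)+g\big(v^{(i)}\big)z.$$

Setting $z=0$ shows that the nonnegative numbers $\kappa_b(v_b^{(i)})$ sum to at most $q(0)$. Hence $q(z)+g(v^{(i)})z\ge-o(1)$ for each fixed $z$. Taking $z=\pm1$ shows that $g(v^{(i)})$ is bounded. For a limit point $g^*$, the polynomial $q(z)+g^*z$ is then nonnegative on $\mathbb R$.

This polynomial has degree at most $a$, and its coefficient of $z^a$ is $h_a(v_a)$. That coefficient must be zero if $a$ is odd and nonnegative if $a$ is even, which completes the induction. The inequality $p(v,0)\ge-c$ now gives $\sum_a\kappa_a(v_a)\le c$.

It remains to show that $g_a$ is constant for odd $a$, so that it can be absorbed into $g_2$. Along any sequence in $\mathcal M$ whose even coordinates all tend to infinity, we have $c+o(1)+g(v)z\ge0$ for each $z$. Therefore $g(v)\to0$. Given $t$ and $t'$, Observation 2.1 supplies two such sequences that differ only in having $v_a=t$ and $v_a=t'$. Subtracting gives $g_a(t)=g_a(t')$. ∎

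Call functions $\lambda_a:(0,\infty)\to[0,1]$, $a\in A$, *weights* if $\lambda_0(v):=1-\sum_{a\in A}\lambda_a(v_a)$ is nonnegative on $\mathcal M$. Given weights, write

$$R(v,z)=\sum_{a\in A}\lambda_a(v_a)\frac{z^a}{v_a}.$$

**Theorem 4.1.** *A rule $C$ is $\delta$-valid if and only if there are weights and functions $g_a$, $a\in A$, such that*

$$e(v,z)=\lambda_0(v)+R(v,z)+z\sum_{a\in A}g_a(v_a)$$

*is nonnegative on $\mathcal M\times\mathbb R$ and $C(v)\supseteq\{z:e(v,z)<1/\delta\}$ for every $v$. If $C$ is symmetric, all $g_a$ can be taken to be zero.*

*In particular, every valid rule contains a valid rule that does not depend on the odd moments.*

*Proof.* Such an $e$ has mean one, so Markov's inequality gives validity. Conversely, apply Lemma 4.1 to $\ell=\mathbf 1[z\notin C(v)]/\delta-1$. Then apply Lemma 4.2 with $c=1$, and put $e=1+p$. If $C$ is symmetric, replace $e$ by the average of $e(v,z)$ and $e(v,-z)$. ∎

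### 4.2 The Narrowest Valid Intervals

Nonnegativity limits the linear term of $e$. For $0<\theta\le1$ we have $R(v,-\theta z)\le\theta^2R(v,z)$, and therefore

$$\theta e(v,z)\le\theta e(v,z)+e(v,-\theta z)\le(1+\theta)\lambda_0(v)+(\theta+\theta^2)R(v,z).$$

That is,

$$e(v,z)\le(1+\theta)\Big(\frac{\lambda_0(v)}\theta+R(v,z)\Big).\tag{2}$$

**Theorem 4.2.** *Let $C$ be $\delta$-valid, and put $\delta'=\delta/(1-\delta)$. For every $v\in\mathcal M$,*

$$C(v)\supseteq\big(-r_{\delta'}(v),\,r_{\delta'}(v)\big).$$

*If $C$ is symmetric, the same holds with $r_\delta(v)$.*

*Proof.* Take $e$ from Theorem 4.1. Let $U=\max\{1,\max_{a\in A}z^a/v_a\}$, so that $R\le(1-\lambda_0)U$.

In the symmetric case $e\le U$, and $|z|<r_\delta(v)$ implies $U<1/\delta$. In general, (2) with $\theta=1/U$ gives $e\le1+U$, and $|z|<r_{\delta'}(v)$ implies $U<1/\delta-1$. In both cases $e(v,z)<1/\delta$. ∎

At any given $v$, the symmetric bound is attained by the rule that always uses the order that is best at $v$.

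**Remark 4.1.** Apply the theorem to the rule that omits only one point $z$ at only one forecast $v$, where $|z|<r_{\delta'}(v)$. It yields a population in which $(v,z)$ has probability above $\delta$. Now shrink this population. Any rule valid for labels in $[0,1]$ with mean $1/2$, whether unit-free or not, must have $sz\in C(s\circ v)$ for all sufficiently small $s$.

We next ask how close a single rule can come to $r_\delta$ at all forecasts simultaneously. Let $c_k$ be the positive solution of $\sum_{a\in A}c^{-a}=1$. Then $c_2=1$, $c_4\approx1.272$, and $c_k\uparrow\sqrt2$.

**Theorem 4.3.** *The interval of radius $c_kr_\delta(v)$ about zero is $\delta$-valid, even without coherence. Conversely, fix $k$ and $0<c<c_k$. For all sufficiently small $\delta$, no $\delta$-valid rule outputs an interval of length at most $2c\,r_\delta(v)$ at every $v\in\mathcal M$.*

*Proof.* Markov's inequality gives $\Pr[|z|>c_k(v_a/\delta)^{1/a}]\le\delta c_k^{-a}$. A union bound over $a\in A$ proves validity.

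For the converse, suppose such a rule exists, and take its weights from Theorem 4.1. Fix $c'\in(c,c_k)$ and $a\in A$. Let $u\in\mathcal M$ have standard Gaussian moments through order $a$, and put $\rho=c'(u_a/\delta)^{1/a}$. Choose the higher even coordinates so that $u_b\ge\rho^b$. For even $b<a$ we have $\delta\rho^b/u_b=O(\delta^{1-b/a})$. Thus

$$\delta\rho^b/u_b=o(1)\qquad\text{for all }b\in A\setminus\{a\}.$$

Here and below, $o(1)$ tends to zero with $\delta$ at a rate depending only on $k$ and $c'$.

For any $s>0$, the interval $C(s\circ u)$ has length less than $2s\rho$, so it misses one of $\pm s\rho$. At that point $e\ge1/\delta$. Using (2) with $\theta=\sqrt\delta$,

$$1\le(1+\sqrt\delta)\Big(\sqrt\delta+\lambda_a(s^au_a)\,(c')^a+o(1)\Big).$$

Since $s$ is arbitrary, $\lambda_a(t)\ge(c')^{-a}-o(1)$ for every $t>0$. Summing over $a$ at any coherent vector gives $\sum_{a\in A}(c')^{-a}\le1+o(1)$. For small $\delta$ this contradicts $c'<c_k$. ∎

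### 4.3 Coverage Conditional on the Reported Interval

The Chebyshev interval of one fixed order is valid among the people who receive that same interval. No rule that uses two moments has this property, however conservative its intervals are.

**Theorem 4.4.** *Suppose $C$ is conditionally $\delta$-valid and each set $C(v)$ is bounded. Then there is an order $b\in A$ such that $C(v)$ depends only on $v_b$.*

*Proof.* Call $t>0$ *decisive* for $a\in A$ if $C$ is constant on $\{v\in\mathcal M:v_a=t\}$.

**Every forecast has a decisive coordinate.** Fix a set $B$ in the range of $C$. Apply Lemmas 4.1 and 4.2 to

$$\ell(v,z)=\mathbf 1[C(v)=B]\,\big(\mathbf 1[z\notin B]-\delta\big),$$

obtaining $p\ge\ell\ge-\delta$ with coefficients $\kappa_a\ge0$.

If $C(v)\ne B$, then $p(v,0)\ge0$, so all $\kappa_a(v_a)$ vanish. If $C(v)=B$, they cannot all vanish. Otherwise $p(v,z)=g(v)z$ would be bounded below and hence zero, whereas $\ell(v,z)>0$ for $z\notin B$. Thus $C(v)=B$ exactly when some $\kappa_a(v_a)$ is positive. Any such $v_a$ is decisive.

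**If $b$ has arbitrarily large decisive values, no order $a<b$ has any.** Suppose $t$ is decisive for $a$, with output $B$. By Observation 2.1, for every sufficiently large $t'$ there is a coherent vector with $v_a=t$ and $v_b=t'$. So for large decisive $t'$, the rule outputs $B$ whenever $v_b=t'$.

In particular, it outputs $B$ at the moment vectors of Gaussians with arbitrarily large variance $v_2$. Conditional validity implies validity, and $r_{\delta'}(v)\ge\sqrt{v_2}$. Theorem 4.2 therefore makes $B$ unbounded, a contradiction.

**One order decides everything.** There are coherent vectors whose even coordinates are all arbitrarily large. Hence some $b$ has arbitrarily large decisive values. By the previous step, lower orders have no decisive values, and the decisive values of higher orders are bounded.

Given $t>0$, choose a coherent $v$ with $v_b=t$ whose higher even coordinates exceed those bounds. Its decisive coordinate can only be $v_b$. So every $t>0$ is decisive for $b$. ∎

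## 5 Joint Calibration in Blocks

### 5.1 Adjacent Pairs

The event that one order gives the shortest interval appears to involve all the moments. For coherent forecasts, its indicator is a difference of two terms that each involve only two.

**Theorem 5.1.** *Consider a separately calibrated population with coherent forecasts that is also $\{a,a+2\}$-calibrated whenever $a,a+2\in A$. For every $\delta$,*

$$\Pr\big[\,|z|>r_\delta(v)\ \big|\ r_\delta(v)\big]\le\delta.$$

*Proof.* Let $\rho_a=(v_a/\delta)^{1/a}$. For $a,a+2\in A$, let $D_a$ be the event $\rho_a\le\rho_{a+2}$. Let $D_0$ be empty, and let $D_{\max A}$ be the certain event.

These events increase with $a$. Indeed, suppose $D_a$ holds and $a+4\in A$, and write $\rho=\rho_{a+2}$. Then $v_a\le\delta\rho^a$ and $v_{a+2}=\delta\rho^{a+2}$. Hence $v_{a+4}\ge v_{a+2}^2/v_a\ge\delta\rho^{a+4}$, which is $D_{a+2}$.

It follows that the least minimizer $a^*$ of $\rho_a$ satisfies

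$$\mathbf 1[a^*=a]=\mathbf 1_{D_a}-\mathbf 1_{D_{a-2}}.$$

Each indicator on the right is determined by a calibrated block containing $a$. So for every $t$,

$$\mathbb E\big[\mathbf 1[a^*=a,\ v_a=t]\,(z^a-t)\big]=0.$$

Apply Markov's inequality on each event $\{a^*=a,\ v_a=t\}$. These events partition the level sets of $r_\delta$. ∎

### 5.2 Arbitrary Blocks

We now allow any label set $\mathcal Z$ and any blocks of statistics $\phi_i:\mathcal Z\to\mathbb R^{d_i}$, $i\in[n]$. A forecast is a finitely supported distribution $F$ on $\mathcal Z$, and a rule may read all of $F$. A population of pairs $(F,z)$ is *calibrated* if $\mathbb E[\phi_i(z)\mid F(\phi_i)]=F(\phi_i)$ for every $i$. Validity is defined over these populations.

Blocks of moments are the case $\phi_i(z)=(z,(z^a)_{a\in S_i})$, with mean-zero forecasts whose moment matrices may now be singular.

**Definition 5.1 (Plausibility).** Let $\pi_i(F,z)$ be the supremum of $Q(\{z\})$ over finitely supported distributions $Q$ with $Q(\phi_i)=F(\phi_i)$. Let $\pi(F,z)=\min_i\pi_i(F,z)$.

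Thus $\pi(F,z)$ is the best bound on the probability of $z$ that any one block can supply.

**Theorem 5.2.** *Let $d=\sum_i(d_i+1)$.*

1. *The rule $C(F)=\{z:\pi(F,z)\ge\delta/d\}$ is $\delta$-valid.*
2. *Every $\delta$-valid rule satisfies $C(F)\supseteq\{z:\pi(F,z)>2^{n+1}\delta\}$ for every $F$.*
3. *For every $n\ge2$ and $\delta<2^{1-n}$, there are $n$ blocks and a $\delta$-valid rule that excludes a point with $\pi(F,z)=2^{n-1}\delta$.*

The proof of item 2 adapts the alternating-sign configurations, or switching components, of discrete tomography (see Lorentz, 1949).

*Proof.* **Item 1.** Condition on $F(\phi_i)=\theta$. The conditional label distribution $P$ has $P(\phi_i)=\theta$, and the set $N=\{z:\pi_i(F,z)<\delta/d\}$ depends only on $\theta$.

Maximize $Q(N)$ over distributions $Q$ on the support of $P$ with $Q(\phi_i)=\theta$. This linear program has an optimum with at most $d_i+1$ atoms. Each atom in $N$ has mass below $\delta/d$. Hence $P(N)\le(d_i+1)\delta/d$. Average over $\theta$ and sum over $i$.

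**Item 2.** Put $p=2^{n+1}\delta$ and suppose $\pi(F,z)>p$. Choose $Q_i$ with $Q_i(\phi_i)=F(\phi_i)$ and $Q_i(\{z\})\ge p$. For $T\subseteq[n]$, define the distribution

$$F_T=\Big(1-\frac{|T|}n\Big)F+\frac1n\sum_{i\in T}Q_i.$$

Then $F_T(\{z\})\ge p|T|/n$. Adding $i$ to $T$, or removing it, does not change $F_T(\phi_i)$.

Write $\langle z\rangle$ for the unit mass at $z$. Pair the forecast $F_T$ with the following nonnegative measure on labels:

$$\nu_T=\begin{cases}\langle z\rangle&\text{if }|T|\text{ is even},\\[2pt] \dfrac n{p|T|}F_T-\langle z\rangle&\text{if }|T|\text{ is odd}.\end{cases}$$

In both cases,

$$\int\big(\phi_i-F_T(\phi_i)\big)\,d\nu_T=(-1)^{|T|}\big(\phi_i(z)-F_T(\phi_i)\big).$$

The sets $T$ and $T\triangle\{i\}$ share their prediction for block $i$, and their contributions cancel. Normalizing the total measure therefore gives a calibrated population.

There are equally many odd and even sets, so the total mass is

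$$\frac1p\sum_{t\text{ odd}}\frac nt\binom nt\le\frac2p\sum_{t\text{ odd}}\binom{n+1}{t+1}<\frac{2^{n+1}}p=\frac1\delta.$$

The empty set contributes mass one to $(F,z)$. This pair thus has probability above $\delta$, which forces $z\in C(F)$.

**Item 3** is proved in Appendix B. ∎

For blocks of moments every $F_T$ has mean zero, so item 2 applies to rules defined only on mean-zero forecasts. It gives a strict hierarchy, also proved in Appendix B.

**Corollary 5.1.** *Let $\mathcal Z=[-\frac12,\frac12]$, $j\ge1$ and $k\ge2j+2$. Let $F$ be symmetric about zero with exactly $j+1$ atoms, all interior to $\mathcal Z$.*

1. *Under $(j+1)$-wise calibration, the residual is one of these atoms whenever the forecast is $F$.*
2. *Under $j$-wise calibration, for all sufficiently small $\delta$, every $\delta$-valid rule has $C(F)=\mathcal Z$.*

The example behind Theorem 5.2(3) does not use moments. We do not know whether the factor $2^{n+1}$ can be made polynomial for blocks of moments.

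## 6 Implementation with Approximately Multicalibrated Predictors

We return to labels in $[0,1]$. Divide each prediction range into $m$ disjoint buckets of width $1/m$. A *cell of order $a$* is the set $S$ of members of one group whose predictions $\bar\mu$ and $\bar m_a$ fall in a given pair of buckets.

The pair $(\bar\mu,\bar m_a)$ is *$(\alpha,\beta,\epsilon)$-mean-conditioned moment multicalibrated* if two conditions hold on every cell. The true mean is within $\alpha/\Pr[S]+\epsilon$ of the average of $\bar\mu$. The true $a$-th central moment is within $\beta/\Pr[S]+\epsilon$ of the average of $\bar m_a$.

For even $a$, Jung et al. (2021, Theorem 5.1) show that the interval about $\bar\mu(x)$ of radius

$$\Delta_a(x;\delta)=\frac\alpha\gamma+\epsilon+\frac1m+\left(\frac{\bar m_a(x)+\epsilon+1/m+\beta/\gamma}\delta\right)^{1/a}$$

has coverage at least $1-\delta$ on every cell of order $a$ with mass at least $\gamma$.

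**Theorem 6.1.** *Suppose $(\bar\mu,\bar m_a)$ is $(\alpha,\beta,\epsilon)$-mean-conditioned moment multicalibrated for every $a\in A$. Let $\Delta(x)=\min_{a\in A}\Delta_a(x;2^{-a/2}\delta)$. Then $\Delta(x)\le\sqrt2\min_{a\in A}\Delta_a(x;\delta)$ for every $x$. For every $G\in\mathcal G$ of positive mass,*

$$\Pr\big[\,|y-\bar\mu(x)|>\Delta(x)\ \big|\ x\in G\big]\le\delta+\frac{km^2\gamma}{2\Pr[G]}.$$

*Proof.* Replacing $\delta$ by $2^{-a/2}\delta$ multiplies the last term of $\Delta_a$ by $\sqrt2$, which gives the first claim.

A label missed by $\Delta$ is missed at some order $a$. For that order, the cells of $G$ with mass at least $\gamma$ contribute failure probability at most $2^{-a/2}\delta\Pr[G]$. The other cells have total mass at most $m^2\gamma$. Sum over $a\in A$. ∎

The rule needs no further data and no knowledge of the feature distribution. The formulation in Appendix D of Jung et al. instead covers $\mathcal X$ by cells, and gives each point the largest radius among the chosen cells that contain it. That radius is at least $\min_a\Delta_a(x;\delta)$. So although our intervals do not come from a cover, they are within $\sqrt2$ of every cover at every point.

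**Remark 6.1.** Coverage on each cell of an overlapping cover does not imply coverage on their union, so the set-cover intervals themselves need a correction to be valid on groups.

Take a point $x_0$ of weight $1-q$ with residual $0$. For each $a\in A$, take a point $x_a$ of weight $q$ with residual uniform on $\{\pm\frac12\}$. Predict the $a$-th moment to be $q2^{-a}$ on $\{x_0,x_a\}$ and $2^{-a}$ elsewhere. These predictions are exactly calibrated, and the cells $\{x_0,x_a\}$ form a cover.

If $q<\delta$ and the error terms are small enough, all the cover's radii are below $1/2$. The failure probability is then $|A|q/(1-q+|A|q)$. This exceeds $\delta$ when $|A|\ge2$ and $q$ is close to $\delta$.

## References

D. Bertsimas and I. Popescu. Optimal inequalities in probability theory: A convex optimization approach. *SIAM Journal on Optimization*, 2005.

E. Clerico. Optimal e-value testing for properly constrained hypotheses. Preprint, 2024.

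A. Cristi, M. Russo, and J. Zhang. Moment ambiguity and the limits of robust stochastic optimization. arXiv:2609.31090, 2026.

R. Curto and L. Fialkow. Recursiveness, positivity, and truncated moment problems. *Houston Journal of Mathematics*, 1991.

T. Gneiting and J. Resin. Regression diagnostics meets forecast evaluation: Conditional calibration, reliability diagrams, and coefficient of determination. *Electronic Journal of Statistics*, 2023.

V. Gupta, C. Jung, G. Noarov, M. Pai, and A. Roth. Online multivalid learning: Means, moments, and prediction intervals. *ITCS*, 2022.

Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

M. Hegazy, L. Aolaritei, M. Jordan, and A. Dieuleveut. Valid selection among conformal sets. arXiv:2506.20173, 2025.

C. Jung, C. Lee, M. Pai, A. Roth, and R. Vohra. Moment multicalibration for uncertainty estimation. *COLT*, 2021. Numbering follows arXiv:2008.08037.

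C. Jung, G. Noarov, R. Ramalingam, and A. Roth. Batch multivalid conformal prediction. *ICLR*, 2023.

S. Kiyani, H. Hassani, G. Pappas, and A. Roth. Robust decision making with partially calibrated forecasts. arXiv:2510.23471, 2025.

M. Larsson, A. Ramdas, and J. Ruf. Testing hypotheses generated by constraints. arXiv:2504.02974, 2025.

G. G. Lorentz. A problem of plane measure. *American Journal of Mathematics*, 1949.

J. Lu, K. Balasubramanian, A. Podkopaev, and S. Kasiviswanathan. Sample complexity of multicalibration for multilevel properties. arXiv:2608.04288, 2026.

S. Mannor, J. Shamma, and G. Arslan. Online calibrated forecasts: Memory efficiency versus universality for learning in games. *Machine Learning*, 2007.

G. Noarov and A. Roth. The scope of multicalibration: Characterizing multicalibration via property elicitation. arXiv:2302.08507, 2023.

R. Ranjan and T. Gneiting. Combining probability forecasts. *Journal of the Royal Statistical Society, Series B*, 2010.

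J. Resin, L. Yang, and T. Gneiting. Hierarchies of calibration: Classification meets regression. arXiv:2606.03245, 2026.

V. Vovk and R. Wang. E-values: Calibration, combination, and applications. *Annals of Statistics*, 2021.

R. Wang. The only admissible way of merging arbitrary e-values. *Biometrika*, 2025.

## A Details and Proofs from Section 4

*Proof of Lemma 4.1.* Certificates have mean zero, which gives one direction.

For the other, let $V$ be the vector space of finitely supported maps from $\{2,\dots,k\}\times\mathbb R$ to $\mathbb R^2$. Define $\xi(v,z)\in V$ to equal $(z^a-v_a,\,z)$ at each index $(a,v_a)$, and zero elsewhere. For a finitely supported nonnegative measure $w$ on $\mathcal M\times\mathbb R$, write $\xi(w)$ and $\ell(w)$ for the integrals of $\xi$ and $\ell$. Then $\xi(w)=0$ exactly when $w$ is a multiple of a separately calibrated population.

The set $W$ of all vectors $\xi(w)$ is a convex cone. By Observation 2.1, each $(v,z)$ is an atom of a calibrated population with constant forecast $v$. This expresses $-\xi(v,z)$ as an element of $W$, so $W$ is a subspace.

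On $W$, define

$$\Phi(u)=\sup\{\ell(w):\xi(w)=u\}>-\infty.$$

This function is superadditive and positively homogeneous, and $\Phi(0)=0$ by hypothesis. It is finite because $\Phi(u)+\Phi(-u)\le0$.

The Hahn–Banach theorem, applied to the sublinear function $-\Phi$, gives a linear functional $\Lambda\ge\Phi$ on $W$. Extend it linearly to $V$. Let $h_a(t)$ and $g_a(t)$ be its values on the two coordinate vectors at index $(a,t)$. Then $\Lambda(\xi(v,z))$ has the form (1), and $\Lambda(\xi(v,z))\ge\Phi(\xi(v,z))\ge\ell(v,z)$. ∎

## B Details and Proofs from Section 5

*Proof of Theorem 5.2(3).* Let $p=2^{n-1}\delta<1$ and $\mathcal Z=\{0,1,\dots,n,*\}$. Define $U(0)=0$, $U(*)=1-p$, and $U(l)=-p$ for $l\in[n]$. Block $\phi_i$ consists of $U$ and the indicators of the labels in $[n]\setminus\{i\}$.

Let $F_0$ be the point mass at $0$. A distribution $Q$ matches $F_0$ on block $i$ exactly when it is supported on $\{0,i,*\}$ and $(1-p)Q(\{*\})=p\,Q(\{i\})$. Hence $\pi(F_0,*)=p$.

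Define a function on subsets of $[n]$ by

$$f(T)=\begin{cases}1/p&\text{if }|T|\text{ is odd},\\ -1/(1-p)&\text{if }|T|\text{ is even and }T\ne\emptyset,\\ 2^{n-1}/p+(2^{n-1}-1)/(1-p)&\text{if }T=\emptyset.\end{cases}$$

Since $\sum_T(-1)^{|T|}f(T)=0$, the multilinear expansion of $f$ has no term of degree $n$. So $f=\sum_if_i$, where $f_i(T)$ does not depend on whether $i\in T$.

Let $T(F)=\operatorname{supp}(F)\cap[n]$. Each quantity $\mathbf 1[F(U)=0]\,f_i(T(F))$ is a function of $F(\phi_i)$. Therefore

$$e(F,z)=1+\mathbf 1[F(U)=0]\,f(T(F))\,U(z)$$

has mean one in every calibrated population.

By inspection, $e\ge0$ unless $T(F)=\emptyset$ and $z\in[n]$. That event has probability zero, because the indicator of each label in $[n]$ belongs to some calibrated block. Finally, $e(F_0,*)=2^{n-1}/p=1/\delta$. By Markov's inequality, the rule that excludes only $*$, and only at $F_0$, is $\delta$-valid. ∎

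*Proof of Corollary 5.1.* For item 1, consider the polynomial $\prod_{w\in\operatorname{supp}F}(z-w)^2$. It is nonnegative and even, has degree $2j+2$, and has mean zero under $F$. The block $\{2,4,\dots,2j+2\}$ has $j+1$ orders. Calibration on this block makes the polynomial vanish almost surely whenever the predictions for the block agree with $F$.

For item 2, fix a set $S$ of at most $j$ orders. Let $\psi(z)=(z^a)_{a\in S\cap A}$, and let $K$ be the convex hull of $\psi([0,\frac12])$. We claim that $F(\psi)$ is interior to $K$. If $S\cap A$ is empty, there is nothing to check.

If the claim fails, a supporting hyperplane gives a nonzero polynomial with exponents in $\{0\}\cup(S\cap A)$ that is nonnegative on $\mathcal Z$ and vanishes at every atom of $F$. Each positive atom is a root of multiplicity at least two. There are two cases.

- If $j$ is odd, the polynomial has at least $j+1$ positive roots, counted with multiplicity, and at most $j+1$ terms.
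- If $j$ is even, then $0$ is an atom, so the constant term vanishes. The polynomial has at least $j$ positive roots, counted with multiplicity, and at most $j$ terms.

Both cases contradict Descartes' rule of signs, which proves the claim.

Since $\psi$ is bounded, there is $p\in(0,1)$ such that $(F(\psi)-p\,\psi(z))/(1-p)\in K$ for all $z\in\mathcal Z$. So for each $z$, some finitely supported distribution matches $F(\psi)$ and has mass at least $p$ at $z$. Symmetrizing it also matches the mean and the odd moments of $F$, and leaves mass at least $p/2$ at $z$.

There are finitely many sets $S$, so $\pi(F,\cdot)$ is bounded away from zero on $\mathcal Z$. Theorem 5.2(2) gives $C(F)=\mathcal Z$ for all sufficiently small $\delta$. ∎
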